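# A Tight Sample Complexity Trade-off Between Deep and Shallow Norm-Bounded Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Parkinson, Ongie, Willett, Shamir and Srebro (2024) found a function on a product of two spheres that norm-controlled depth-3 ReLU networks of unbounded width learn from $O(d^{15})$ uniform samples, while depth 2 needs $2^{\Omega(d)}$. We determine how large such a gap can be at every polynomial sample size. Suppose a polynomially bounded target with second moment at most one is learned to constant error from $m$ samples at some fixed depth. We prove that it is then learned at depth 2 from $\exp\big(\tilde O(\min\{d,\,1+(m/d)^{2/5}\})\big)$ samples. Explicit depth-3 targets attain this bound for every $m$. Hence the exponent 15 can be lowered to $7/2$ and no further, at any fixed depth. Among $[-1,1]$-valued functions of the inner product the best exponent is 4, and for the original target it is 6.

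## 1 Introduction

When width is unlimited and weights are penalized, depth affects which functions are cheap to represent, and therefore which are learned from few samples. Parkinson et al. (2024) proved that this effect can be exponential. In their terminology, Alice trains depth-2 networks and Bob trains depth-3 networks, with inputs uniform on $\mathbb S^{d-1}\times\mathbb S^{d-1}$. For a sawtooth function of the inner product, Bob needs $O(d^{15})$ samples and Alice needs $2^{\Omega(d)}$. Their Remark 5.3 conjectures that Bob's bound can be reduced.

We ask how far this separation can be pushed under the same distribution. If Bob learns a target from $m$ samples, how many can Alice need? The answer is a stretched exponential that does not depend on Bob's depth.

**Theorem 1.1 (Limit of Depth Separation, Informal).** *A target learned from $m\ge d$ samples by norm control at any fixed depth is learned from $\exp(\tilde O((m/d)^{2/5}))$ samples by norm control at depth 2.*

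**Theorem 1.2 (Tightness, Informal).** *For $d\ll m\le d^{7/2}$, some target is learned from $\tilde O(m)$ samples at depth 3 and requires $\exp(\Omega((m/d)^{2/5}))$ samples at depth 2.*

Thus $d\cdot\mathrm{polylog}(d)$ samples at depth 3 already allow a superpolynomial gap. For a gap of $2^{\Omega(d)}$ at constant error, our results are as follows.

| Targets | Fewest samples for Bob, at any fixed depth $L\ge3$ |
|---|---|
| The target of Parkinson et al. | $\tilde\Theta(d^6)$ |
| $[-1,1]$-valued functions of the inner product | $\tilde\Theta(d^4)$ |
| All $[-1,1]$-valued functions | between $\tilde\Omega(d^{7/2})$ and $\tilde O(d^4)$ |
| Polynomially bounded, second moment at most 1 | $\tilde\Theta(d^{7/2})$ |

The proof of Theorem 1.1 starts from the fact that $m$ labels can be memorized with norm $\tilde O(\sqrt m)$. Bob can therefore only learn targets close to a network whose layer norms have product $B=\tilde O(\sqrt m)$. Fixing the top $t$ singular directions of the first layer gains a factor $t^{-1/2}$. In the other directions, the network has almost $3/2$ derivatives in $L^2$, so truncating it at degree $t$ gains a factor $t^{-3/4}$. The truncation has error about $B/(\sqrt d\,t^{5/4})$ and depth-2 cost $d^{O(t)}$, which gives $t\approx(m/d)^{2/5}$. For Theorem 1.2, a single narrow oscillation applied to a sum of two-variable functions makes both gains tight at once.

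Most earlier separations concern width (Eldan and Shamir, 2016; Daniely, 2017; Safran, Reichman and Valiant, 2025; Safran, 2026). Maiale (2026) separates norm-constrained approximation rates in fixed dimension. Known limits on separation assume that the Lipschitz constant or the weights are small (Safran, Eldan and Shamir, 2019; Hsu et al., 2021; Venturi et al., 2022). The sharpest is due to Zhu and Ren (2026), who determine the shallow complexity of Lipschitz functions under product distributions. In our setting, the Lipschitz constant alone gives exponent 1 in place of $2/5$, and $d^2$ in place of $d^{7/2}$. Nakhleh and Nowak (2026) show that depth gives only a constant-factor gain in norm for univariate functions.

Two of our tools adapt known arguments: the memorization method of Bubeck et al. (2020), and the theorem of Bourdaud and Meyer (1991) and Oswald (1992) that $u\mapsto|u|$ is bounded on $H^s$ for $s<3/2$. We prove the versions we need.

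### 1.1 Outline

Section 2 defines the norms and Section 3 states the approximation results. Section 4 connects norm to sample complexity. The main results are in Section 5 and are proved in Sections 6–8. Section 9 discusses limitations. Appendix A contains the technical proofs.

### 1.2 Notation

Inputs $x=(x^{(1)},x^{(2)})$ are uniform on $\mathcal X_d=\mathbb S^{d-1}\times\mathbb S^{d-1}$. For functions, $\|\cdot\|$ is the $L^2$ norm under the uniform probability measure. A sample $S$ consists of i.i.d. pairs $(x_i,f(x_i))$. The population loss is $\mathscr L(h)=\|h-f\|^2$, and $\mathscr L_S$ is its empirical version.

Fix a depth $L\ge2$ and a constant $A\ge7$. A target is *admissible* if $\|f\|\le1$ and $\|f\|_\infty\le d^A$. This includes every $[-1,1]$-valued target. Constants $c,C>0$ may change from line to line and depend only on $L$ and $A$, and on $\varepsilon$ where it is declared fixed. We assume $d$ is large in terms of the same quantities. Tildes hide factors $\log^Cd$.

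As in Parkinson et al., $\psi_N$ is the sawtooth with $N$ cycles on $[-1,1]$ that vanishes outside this interval. It has slopes $\pm2N$, extreme values $\pm1$, and mean zero on each cycle. It has the form $\sum_jc_j[t-t_j]_+$ with $|t_j|\le1$ and $\sum_j|c_j|\le12N^2$.

## 2 Norm-Based Control Across Depths

A depth-$L$ network of arbitrary finite width computes
$$h_\phi(x)=w_L^\top\big[W_{L-1}[\cdots[W_1x+b_1]_+\cdots]_++b_{L-1}\big]_++b_L .$$
The representation cost $R_L(h)$ is the infimum of $\|\phi\|^2/L$ over parameters with $h_\phi=h$ on $\mathcal X_d$. Biases are included in $\|\phi\|^2$. We also use the *norm product*
$$B=\|W_1\|_F\cdots\|W_{L-1}\|_F\,\|w_L\|\le(\|\phi\|^2/L)^{L/2},\tag{1}$$
where the inequality is AM–GM. The network is $B$-Lipschitz. A depth-2 network $\sum_ia_i[\langle w_i,x\rangle+b_i]_+$ has *total weight* $\sum_i|a_i|(\|w_i\|^2+b_i^2)^{1/2}$.

**Lemma 2.1.** *Let $g$ have total weight at most $V$. Then $R_2(g)\le V$ and $R_L(g)\le2V^{2/L}$. If $\psi(t)=\sum_jc_j[t-t_j]_+$ with $|t_j|\le V$, then $R_L(\psi\circ g)\le2(2V\sum_j|c_j|)^{2/L}$ for $L\ge3$.*

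*Proof.* Balance each unit of $g$, so that both layers have squared norm at most $V$. This gives the first claim.

For $\psi\circ g$, add a constant first-layer unit of value $\sqrt V$ to carry the thresholds, and scale the $j$th second-layer unit by $\sqrt{|c_j|}$. The three layers have squared norms at most $2V$, $2V\sum|c_j|$ and $\sum|c_j|$.

In both networks only the first layer has biases. Let $P$ be the product of the layer norms, counting these biases. Extending to depth $L$ by carrying the output $t$ as $([t]_+,[-t]_+)$ multiplies $P$ by at most $2^{L/2}$. Rescaling the layers to equal norms then gives cost at most $2P^{2/L}$. ∎

## 3 Limits of Depth Separation in Approximation

Let $\Pi_{<n}$ be the projection onto spherical harmonics of degree below $n$. In the following estimate the first layer enters only through its operator norm, and the exponent $3/4$ is the same at every depth.

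**Lemma 3.1.** *Let $d/2\le D\le d$ and $1\le n\le d$. Every depth-$L$ network $h$ on $\mathbb S^{D-1}$, with arbitrary biases, satisfies*
$$\|h-\Pi_{<n}h\|\le(C\log d)^{L-1}\,\frac{\|W_1\|_{\rm op}\|W_2\|_F\cdots\|W_{L-1}\|_F\|w_L\|}{\sqrt d\;n^{3/4}} .$$

Applying it away from the top singular directions gives a shallow approximation of any deep network.

**Theorem 3.2.** *Let $h$ be a depth-$L$ network on $\mathcal X_d$ with $\|h\|\le2$ and norm product $B\le d^A$. For $d^{-A}\le\eta\le1$, there is a depth-2 network $g$ with $\|g-h\|\le\eta$ and*
$$R_2(g)\le\exp\Big(\min\Big\{d,\ 1+\Big(\frac{B^2}{\eta^2d}\Big)^{2/5}\Big\}\log^Cd\Big).$$

An *inner-product function* is a function of $\langle x^{(1)},x^{(2)}\rangle=\sin\vartheta$. Write $\mathcal E(u)=\mathbb E[(du/d\vartheta)^2]$. This is the Dirichlet energy of $u$ in $x^{(2)}$. If $u_n$ is the degree-$n$ Gegenbauer component of $u$, then
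$$\mathcal E(u)=\sum_nn(n+d-2)\|u_n\|^2.\tag{2}$$

**Lemma 3.3.** *Let $f$ be a $[-1,1]$-valued inner-product function, and let $h$ be a network of any depth with norm product $B$. There is a $[-1,1]$-valued inner-product function $u$, Lipschitz in $\vartheta$, with $\|u-f\|\le\|h-f\|$ and $\mathcal E(u)\le6B$.*

These results are proved in Appendices A.1–A.4.

## 4 Learning Rules and Sample Complexity

We use the rules of Parkinson et al. The ideal rule $\mathcal A_L^*$ picks the function of least population loss on the Pareto frontier of $(\mathscr L_S,R_L)$. The rule $\mathcal A_L^\theta$ minimizes $R_L$ subject to $\mathscr L_S\le\theta$. Its relaxation $\mathcal A_L^{\theta,2}$ returns any $h$ with
$$\mathscr L_S(h)\le2\theta,\qquad R_L(h)\le2\inf\{R_L(g):\mathscr L_S(g)\le\theta\}.$$
No Pareto optimal function costs more than an interpolant. So all three rules return members of
$$\mathcal F_L(S)=\big\{h:\ R_L(h)\le2\inf\{R_L(g):\mathscr L_S(g)=0\}\big\}.$$

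**Definition 4.1.** Let $m_L(f,\varepsilon)$ be the least $m\ge1$ such that, with probability at least $1/2$ over samples of size $m$, some $h\in\mathcal F_L(S)$ has $\mathscr L(h)\le\varepsilon$.

A lower bound on $m_L$ applies to each of these rules, and to weight decay with any regularization parameter. Our upper bounds hold for every output of the concrete rule $\mathcal A_L^{\theta,2}$. The next three lemmas are proved in Appendices A.5 and A.6.

**Lemma 4.2.** *If $\|f\|\le1$ and $m=m_L(f,\varepsilon)\le d^A$, then some depth-$L$ network has loss at most $\varepsilon$ and norm product at most $\sqrt m\log^Cd$.*

**Lemma 4.3.** *If $\|f\|\le1$ and every depth-2 network with loss at most $\varepsilon$ has $R_2\ge M$, then $m_2(f,\varepsilon)\ge\min\{M/60,\ e^{d/20}\}$.*

**Lemma 4.4.** *Let $\mathscr L(g)\le\varepsilon\le2$, and put $X=\big((2+R_L(g))^L+\|f\|_\infty^2\big)/\varepsilon$. If $\theta=1.2\varepsilon$ and $|S|\ge CX(\log^3X+\log(2/\delta))$, then $\mathscr L(\mathcal A_L^{\theta,2}(S))\le3\varepsilon$ with probability at least $1-\delta$.*

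## 5 Main Results: The Trade-off in Learning

**Theorem 5.1 (Limit of Depth Separation).** *Let $f$ be admissible, let $d^{-A}\le\varepsilon\le1$, and suppose $m=m_L(f,\varepsilon)\le d^A$. Put*
$$T=\min\Big\{d,\ 1+\Big(\frac m{\varepsilon d}\Big)^{2/5}\Big\}.$$
*If $\theta=1.5\varepsilon$ and $|S|\ge\exp(T\log^Cd)\log(2/\delta)$, then $\mathscr L(\mathcal A_2^{\theta,2}(S))\le4\varepsilon$ with probability at least $1-\delta$.*

For the matching examples, take an even integer $r\le d/2$ and an integer $1\le J\le\sqrt r$. With a small absolute constant $c_0$, define
$$Z(x)=\frac{\sqrt d}2\sum_{i=1}^r\Big(|x_i^{(1)}+x_i^{(2)}|-|x_i^{(1)}-x_i^{(2)}|\Big),\qquad f_{r,J}=c_0\Big(\frac{\sqrt r}J\Big)^{1/2}\psi_J(Z/J).$$
This is a depth-3 network with hidden widths $4r$ and $2J+2$.

**Theorem 5.2 (Tightness).** *Let $r\ge C$. Then $f=f_{r,J}$ is admissible, $\|f\|\ge c$, and the following hold.*

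1. *$m_2(f,\,0.99\|f\|^2)\ge e^{cr}$.*
2. *Let $L\ge3$, $\varepsilon,\delta\in(0,1)$ and $\theta=0.4\varepsilon$. Then $\mathscr L(\mathcal A_L^{\theta,2}(S))\le\varepsilon$ with probability at least $1-\delta$ whenever*
$$|S|\ge C\,\frac{d\,J\,r^{5/2}}\varepsilon\Big(\log^3\frac d\varepsilon+\log\frac2\delta\Big).$$

*For $J=\lfloor\sqrt r\rfloor$, the target takes values in $[-1,1]$.*

With $J=1$, Bob uses $\tilde O(dr^{5/2})$ samples, while Alice needs $e^{cr}$ to beat the zero predictor by one percent. At small constant error, the exponent $T$ in Theorem 5.1 is therefore optimal up to logarithms for every polynomial $m$.

**Corollary 5.3.** *Fix $\varepsilon_0,c_1>0$. Let $(f_d)$ be admissible targets with $\mathbb E_S\mathscr L(\mathcal A_2^*(S))\ge\varepsilon_0$ whenever $|S|<2^{c_1d}$. Then $m_L(f_d,\varepsilon_0/6)=\tilde\Omega(d^{7/2})$ for every fixed $L$. For suitable $\varepsilon_0,c_1$, some such family is learned at depth 3 to any constant error from $\tilde O(d^{7/2})$ samples.*

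Our last result concerns the class used by Daniely (2017) and Parkinson et al. Let $F_N(x)=\psi_N(\sqrt d\,\langle x^{(1)},x^{(2)}\rangle)$. The target of Parkinson et al. is $F_{3d}$.

**Theorem 5.4 (Inner-Product Targets).**

1. *For $[-1,1]$-valued inner-product targets, Theorem 5.1 also holds with $T=1+\sqrt m/(\varepsilon d)$.*
2. *Fix a sufficiently small $\varepsilon>0$. For $L\ge3$ and $1\le N\le3d$, we have $m_L(F_N,\varepsilon)=\tilde\Theta(d^2N^4)$. The upper bound is achieved by $\mathcal A_L^{\theta,2}$.*
3. *For the same $\varepsilon$ and $C\le N\le\sqrt d$, we have $m_2(F_N,\varepsilon)\ge e^{cN^2}$.*

Taking $N=3d$ gives the exponent 6. Taking $N=\lfloor\sqrt d\rfloor$ gives an exponential separation with $\tilde O(d^4)$ samples, and Part 1 shows that this is optimal in the class.

**Remark 5.5.** The target $f_{r,1}$ has second moment of order one and maximum of order $r^{1/4}$. For general $[-1,1]$-valued targets at constant absolute error, our bounds do not match. Theorem 5.1 gives the exponent $2/5$, and $J=\lfloor\sqrt r\rfloor$ attains $1/3$.

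## 6 Proof of the Limit of Depth Separation

*Proof of Theorem 5.1.* Lemma 4.2 gives a network $h$ with $\|h-f\|\le\sqrt\varepsilon$ and $B\le\sqrt m\log^Cd$. In particular $\|h\|\le2$. Theorem 3.2 with $\eta=\sqrt\varepsilon/10$ gives a depth-2 network $g$ with $\mathscr L(g)\le1.25\varepsilon$ and $R_2(g)\le\exp(T\log^Cd)$. Apply Lemma 4.4 at depth 2, with $1.25\varepsilon$ in place of $\varepsilon$. Since $T\ge1$, the factors polynomial in $d$ are absorbed by increasing $C$. ∎

*Proof of Corollary 5.3.* Put $\varepsilon=\delta=\varepsilon_0/6$. We may assume $m=m_L(f_d,\varepsilon)\le d^A$. The depth-2 Pareto frontier contains $\mathcal A_2^\theta(S)$ (Parkinson et al., Section 4). It also contains the zero function, whose loss is at most 1. At the sample size of Theorem 5.1, the ideal rule therefore has expected loss at most $4\varepsilon+\delta<\varepsilon_0$. That sample size must be at least $2^{c_1d}$. Hence $T=\tilde\Omega(d)$ and $m=\tilde\Omega(d^{7/2})$.

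For the last claim, use Theorem 5.2 with $J=1$ and $r=2\lfloor d/4\rfloor$. Below $e^{cr}$ samples, the ideal rule has expected loss at least $0.49\|f\|^2$. ∎

## 7 Proof of Tightness

We need three properties of $Z$, proved in Appendix A.7.

**Lemma 7.1.**

- (a) *$Z$ has a density bounded by $C/\sqrt r$.*
- (b) *$\mathbb P(|Z|\le J)\ge cJ/\sqrt r$.*
- (c) *For every $\omega_0>0$ there is $\kappa=\kappa(\omega_0)>0$ such that $|\mathbb E[e^{i\omega Z}h]|\le Ce^{-\kappa r}(1+R_2(h))$ for all $|\omega|\ge\omega_0$ and all depth-2 networks $h$.*

Write $\Psi(t)=\psi_J(t/J)$. By (a), $\mathbb E\Psi(Z)^2\le CJ/\sqrt r$. The set $\{|t|\le J:|\Psi(t)|\le a\}$ has length $2aJ$. For a small constant $a$, (a) and (b) thus give $\mathbb E\Psi(Z)^2\ge cJ/\sqrt r$. Choose $c_0\le1/2$ so that $\|f\|\le1$. Then $\|f\|\ge c$, and $\|f\|_\infty\le c_0(\sqrt r/J)^{1/2}$ gives the claims about the range of $f$.

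### 7.1 Proof of Theorem 5.2, Part 1

Split $\Psi=\Psi_{\rm lo}+\Psi_{\rm hi}$ by restricting its Fourier transform to $|\omega|<\omega_0$ and $|\omega|\ge\omega_0$. Split $f=f_{\rm lo}+f_{\rm hi}$ accordingly.

The function $\Psi$ is the derivative of a function supported in $[-J,J]$ and bounded by $1/2$. Plancherel's theorem gives $\int\Psi_{\rm lo}^2\le\omega_0^2J/2$, so $\|f_{\rm lo}\|^2\le C\omega_0^2$ by (a). Fix a constant $\omega_0$ for which $\|f_{\rm lo}\|^2\le0.005\|f\|^2$.

Since $\int|\hat\Psi|\le C\|\Psi\|_{H^1(\mathbb R)}\le C\sqrt J$, Fourier inversion and (c) give
$$|\langle f_{\rm hi},h\rangle|\le Cr^{1/4}e^{-\kappa r}(1+R_2(h)).$$
Suppose $\|f-h\|^2\le0.99\|f\|^2$. Then
$$2\langle f,h\rangle\ge0.01\|f\|^2+\|h\|^2,\qquad2\langle f_{\rm lo},h\rangle\le\|f_{\rm lo}\|^2+\|h\|^2 .$$
Subtracting gives $\langle f_{\rm hi},h\rangle\ge c$. Hence $R_2(h)\ge e^{\kappa r/2}$ for $r\ge C$, and Lemma 4.3 finishes the proof. ∎

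### 7.2 Proof of Theorem 5.2, Part 2

The network $Z$ has total weight at most $3r\sqrt d$. The ReLU expansion of $\Psi$ has thresholds in $[-J,J]$ and absolute coefficient sum at most $12J$. By Lemma 2.1,
$$R_L(f)^L\le C\,r^2d\cdot J^2\cdot\frac{\sqrt r}J=C\,dJr^{5/2}.$$
Apply Lemma 4.4 with $g=f$ and with $\varepsilon/3$ in place of $\varepsilon$. ∎

## 8 Proof of the Bounds for Inner-Product Targets

*Proof of Theorem 5.4, Part 1.* Lemmas 4.2 and 3.3 give an inner-product function $u$ with
$$\|u\|_\infty\le1,\qquad\|u-f\|^2\le\varepsilon,\qquad\mathcal E(u)\le\sqrt m\log^Cd.\tag{3}$$
By (2), the components of degree at least $n$ have total squared norm at most $\mathcal E(u)/(n(d-1))$. This is at most $\varepsilon/400$ for some $n\le T\log^Cd$. By properties (P3) and (P4) in Appendix A.3, the truncation $\sum_{j<n}u_j$ is a uniform limit of depth-2 networks with $R_2\le d^{Cn}$. Conclude with Lemma 4.4 as in Section 6.

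*Part 2.* We first show that, for an absolute constant $\varepsilon_1>0$,
$$\|u-F_N\|^2\le\varepsilon_1\quad\Longrightarrow\quad\mathcal E(u)\ge c\,dN^2.\tag{4}$$
Write $u=U(v)$ with $v=\sqrt d\sin\vartheta$. The density of $v$ is at least $c$ on $[-1,1]$. Let $\bar U$ replace $U$ by its mean on each cycle of $\psi_N$. In $L^2[-1,1]$, the function $\bar U$ is orthogonal to $\psi_N$. The Poincaré inequality on each cycle then gives
$$\sqrt{2/3}=\|\psi_N\|_{L^2[-1,1]}\le\|\psi_N-\bar U\|_{L^2[-1,1]}\le C\sqrt{\varepsilon_1}+\tfrac2N\|U'\|_{L^2[-1,1]} .$$
Since $\mathcal E(u)=\mathbb E[(d-v^2)U'(v)^2]$, this proves (4).

Fix $\varepsilon\le\varepsilon_1/2$. Either $m_L(F_N,\varepsilon)>d^A$, or (3) and (4) apply. In both cases $m_L(F_N,\varepsilon)=\tilde\Omega(d^2N^4)$.

For the upper bound, we use the construction of Parkinson et al. on a shorter interval. Write $\langle x^{(1)},x^{(2)}\rangle=\sum_ia_i^2-1$, where $a_i=(x_i^{(1)}+x_i^{(2)})/\sqrt2$. With probability at least $1-1/d$, all $|a_i|\le b:=C\sqrt{(\log d)/d}$. For $|a|\le b$,
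$$a^2=2\int_0^b\big([a-z]_++[-a-z]_+\big)\,dz .$$
On this event, Riemann sums approximate $\sqrt d\langle x^{(1)},x^{(2)}\rangle$ to any accuracy by a network $g$ of total weight at most $Cd\sqrt{\log d}$. So we can arrange $\|\psi_N\circ g-F_N\|^2\le5/d\le\varepsilon/3$. Lemma 2.1 gives $R_L(\psi_N\circ g)^L\le Cd^2N^4\log d$, and Lemma 4.4 applies.

*Part 3.* Let $n=\lfloor c'N^2\rfloor$ for a small constant $c'$. Let $a$ be the $L^2$ distance from $F_N$ to the polynomials of degree below $n$ in the inner product. By (2), the projection of $F_N$ onto these polynomials has energy at most $2nd$. For small $c'$, (4) forces $\varepsilon_1<a^2\le1$.

Lemma A.5 of Parkinson et al., which rests on Daniely (2017), states that every depth-2 network satisfies
$$\|h-F_N\|^2\ge a\Big(a-\frac{4\sqrt3R_2(h)+2\|h\|}{\sqrt{N_{d,n}}}\Big).$$
Here $N_{d,n}\ge\binom{n+d-2}n\ge2^n$ is the dimension of the degree-$n$ harmonics. Loss at most $\varepsilon_1/2$ implies $\|h\|\le2$, and hence $R_2(h)\ge c2^{n/2}$ for $N\ge C$. Apply Lemma 4.3. ∎

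## 9 Conclusion

Under the uniform distribution on $\mathcal X_d$, the largest possible cost of using two layers is determined, up to logarithms in the exponent, by the number of samples a deeper learner needs. Three layers already attain the worst case, with four units in the second hidden layer.

The gap in Remark 5.5 remains open. Our bounds lose a power of $\log d$ per layer, so they do not cover depth of order $\log d$ or more. The proofs use the rotational symmetry of the inputs, and other distributions may have other exponents. The results concern minimizers of the training objective and do not address finding them.

## A Technical Lemmas and Proofs

### A.1 The ReLU preserves smoothness below order 3/2

For a Lipschitz $2\pi$-periodic function $\gamma$, put $|\gamma|_s^2=\sum_{k\in\mathbb Z}|k|^{2s}|\hat\gamma_k|^2$. The next lemma is the Bourdaud–Meyer–Oswald theorem on the circle. We need the size of its constant, so we include a proof by the classical Hardy inequality argument.

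**Lemma A.1.** *For $5/4\le s<3/2$, we have $\big|[\gamma]_+\big|_s\le K_s|\gamma|_s$ with $K_s=C/(3/2-s)$.*

*Proof.* Let $\beta=s-1$ and $\varphi=\gamma'$. By Parseval's identity, $|\gamma|_s^2$ equals a constant depending only on $s$ times
$$I(\varphi)=\int_0^{2\pi}\!\!\int_{\mathbb R}\frac{(\varphi(x)-\varphi(y))^2}{|x-y|^{1+2\beta}}\,dy\,dx .$$
If $\gamma>0$ everywhere, there is nothing to prove. Otherwise $E=\{\gamma>0\}$ is a union of bounded intervals $(a,b)$ with $\gamma(a)=\gamma(b)=0$. The derivative of $[\gamma]_+$ is $\varphi1_E$ almost everywhere. Separating the pairs with exactly one point in $E$, and summing over the intervals in one period,
$$I(\varphi1_E)\le I(\varphi)+\frac1\beta\sum_{(a,b)}\int_a^b\varphi(x)^2\big((x-a)^{-2\beta}+(b-x)^{-2\beta}\big)dx.\tag{5}$$

Consider one interval, translated to $(0,b)$. Put
$$q(x)=\varphi(x)-\frac{\gamma(x)}x=\frac1x\int_0^x(\varphi(x)-\varphi(y))\,dy$$
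on $(0,b)$, and $q=0$ beyond $b$. By Cauchy–Schwarz,
$$\int_0^bx^{-2\beta}q(x)^2dx\le\int_0^b\!\!\int_0^b\frac{(\varphi(x)-\varphi(y))^2}{|x-y|^{1+2\beta}}\,dy\,dx.\tag{6}$$
Since $(\gamma(x)/x)'=q(x)/x$ and $\gamma(b)=0$, we have $\varphi(x)=q(x)-\int_1^\infty q(\lambda x)\,d\lambda/\lambda$. Minkowski's inequality gives
$$\|x^{-\beta}\varphi\|_{L^2(0,b)}\le\Big(1+\int_1^\infty\lambda^{\beta-3/2}d\lambda\Big)\|x^{-\beta}q\|_{L^2(0,b)}=\Big(1+\frac1{3/2-s}\Big)\|x^{-\beta}q\|_{L^2(0,b)} .$$
The other endpoint is symmetric. The right sides of (6) sum to at most $I(\varphi)$, so (5) proves the lemma. ∎

### A.2 Proof of Lemma 3.1

**A seminorm on the sphere.** Let $(\xi,\zeta)$ be a uniformly random orthonormal pair in $\mathbb R^D$. For Lipschitz $g$, set $\gamma(\vartheta)=g(\xi\cos\vartheta+\zeta\sin\vartheta)$ and $\|g\|_s^2=\mathbb E|\gamma|_s^2$. This seminorm vanishes on constants. By Lemma A.1,
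$$\|[g]_+\|_s\le K_s\|g\|_s.\tag{7}$$

Let $g_n$ be the degree-$n$ harmonic component of $g$, and let $Q_n$ be the Gegenbauer polynomial for $\mathbb S^{D-1}$ with $Q_n(1)=1$. The process $\gamma$ is stationary. By the Funk–Hecke formula,
$$\mathbb E[\gamma(0)\gamma(\vartheta)]=\sum_n\|g_n\|^2Q_n(\cos\vartheta).$$
Write $Q_n(\cos\vartheta)=\sum_ka_{n,k}e^{ik\vartheta}$. Then $\mathbb E|\hat\gamma_k|^2=\sum_na_{n,k}\|g_n\|^2$, which also shows that $a_{n,k}\ge0$. Evaluating $Q_n(\cos\vartheta)$ and its second derivative at zero gives
$$\sum_ka_{n,k}=1,\qquad\sum_kk^2a_{n,k}=Q_n'(1)=\frac{n(n+D-2)}{D-1}\ge n .$$
Put $\lambda_n=\sum_k|k|^{2s}a_{n,k}$. By Jensen's inequality,
$$\|g\|_s^2=\sum_n\lambda_n\|g_n\|^2,\qquad\lambda_0=0,\quad\lambda_1=1,\quad\lambda_n\ge n^s.\tag{8}$$
In particular, $\|[\langle u,\cdot\rangle+b]_+\|_s\le K_s/\sqrt D$ for every unit vector $u$ and every $b$.

**The first layer.** Let $g=\sum_iv_i[\langle w_i,\cdot\rangle+b_i]_+$, where the $w_i$ are the rows of $W_1$. Units with $w_i=0$ are constant and can be ignored. Write $u_i=w_i/\|w_i\|$ and $g=\sum_iv_i\|w_i\|\sigma_i$, where $\sigma_i$ is a ReLU unit with weight vector $u_i$.

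The degree-$n$ component of $\sigma_i$ is a multiple $c_{i,n}$ of the unit-norm zonal harmonic with pole $u_i$. These harmonics have Gram matrix $G_n=(Q_n(\langle u_i,u_j\rangle))_{ij}$, which is positive semidefinite with unit diagonal. For $n\ge1$, the Gegenbauer recurrence reads
$$tQ_{n-1}(t)=pQ_n(t)+(1-p)Q_{n-2}(t),\qquad p=\frac{n+D-3}{2n+D-4}\in[\tfrac12,1],$$
with the last term absent for $n=1$. Let $\Lambda=\mathrm{diag}(\|w_i\|)$. The recurrence, followed by the Schur product theorem, gives
$$\Lambda G_n\Lambda\preceq2\,(W_1W_1^\top)\circ G_{n-1}\preceq2\|W_1\|_{\rm op}^2\,I .$$
This is an $L^2$ analogue of the spherical inequality of Carlen, Lieb and Loss (2004). It yields $\|g_n\|^2\le2\|W_1\|_{\rm op}^2\sum_iv_i^2c_{i,n}^2$. Multiplying by $\lambda_n$ and summing,
$$\|g\|_s^2\le2\|W_1\|_{\rm op}^2\sum_iv_i^2\|\sigma_i\|_s^2\le\frac{2K_s^2}D\|W_1\|_{\rm op}^2\|v\|^2.\tag{9}$$

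**The remaining layers.** For $L=2$, (9) already bounds $\|h\|_s$. Otherwise apply (9) to each row of $W_2$, and track the Euclidean norm of the vector of seminorms in each layer. A ReLU multiplies it by at most $K_s$, by (7). An affine layer multiplies it by at most the Frobenius norm of its matrix, by Cauchy–Schwarz. Hence
$$\|h\|_s\le\sqrt{2/D}\;K_s^{L-1}\|W_1\|_{\rm op}\|W_2\|_F\cdots\|W_{L-1}\|_F\|w_L\| .$$
By (8), $\|h-\Pi_{<n}h\|\le n^{-s/2}\|h\|_s$. Take $s=3/2-1/\log d$. Then $K_s=C\log d$, and $n^{-s/2}\le\sqrt e\,n^{-3/4}$ for $n\le d$. ∎

### A.3 Proof of Theorem 3.2

For $\varphi\in C^2$ and $|t|\le M$, Taylor's formula gives
$$\varphi(t)=\varphi(0)+\varphi'(0)([t]_+-[-t]_+)+\int_0^M\big(\varphi''(z)[t-z]_++\varphi''(-z)[-t-z]_+\big)dz.\tag{10}$$
In the spirit of Barron (1993), let $\|G\|_{\mathbb A}$ be the infimum of $\int(1+\|\omega\|)^2d|\nu|(\omega)$ over complex measures with $G(x)=\int e^{i\langle\omega,x\rangle}d\nu(\omega)$ on $\mathcal X_d$. We use four properties.

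- **(P1)** $\|GG'\|_{\mathbb A}\le\|G\|_{\mathbb A}\|G'\|_{\mathbb A}$, because the weight $(1+\|\omega\|)^2$ is submultiplicative.
- **(P2)** For a unit vector $u$, $\|\varphi(\langle u,\cdot\rangle)\|_{\mathbb A}\le C\|\varphi\|_{C^4[-2,2]}$. Indeed, after a smooth cutoff the Fourier transform of $\varphi$ decays like $|\omega|^{-4}$.
- **(P3)** A real $G$ is a uniform limit of depth-2 networks of total weight at most $C\|G\|_{\mathbb A}$. To see this, apply (10) to each sinusoid and discretize.
- **(P4)** Let $p$ be a polynomial on $\mathbb R^D\times\mathbb R^D$, $D\le d$, that is harmonic and homogeneous in each block, with total degree $k$. Substituting linear forms of norm at most 2 for its variables gives a function of $\mathbb A$-norm at most $d^{Ck}\|p\|$.

For (P4), the space of such polynomials with given degrees has dimension at most $D^k$. The addition theorem and homogeneity give $|p|\le D^{k/2}\|p\|$ on the unit ball. By polarization, the $(2D)^k$ entries of its symmetric coefficient tensor are at most $e^k$ times this bound. Now apply (P1) and (P2) to each monomial.

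Since $h$ is $B$-Lipschitz and $\|h\|\le2$, we have $\|h\|_\infty\le2+3B$. Let $t$ be the least positive integer with
$$\frac{2(C\log d)^{L-1}B}{\sqrt d\;t^{5/4}}\le\frac\eta4,$$
where $C$ is the constant of Lemma 3.1. By (P3), it suffices to find $G$ with $\|h-G\|\le\eta/2$ and $\|G\|_{\mathbb A}\le d^{C\min\{t,d\}}$.

Fix a smooth $\chi\ge0$ supported in $[-1,1]$ whose integer translates sum to 1. Let $\Delta=d^{-2A-4}$. For $z\in\Delta\mathbb Z^k$, put $\chi_z(y)=\prod_{i\le k}\chi((y_i-z_i)/\Delta)$. These functions form a partition of unity. When the $y_i$ are unit linear forms in $x$, (P1) and (P2) give $\|\chi_z\|_{\mathbb A}\le d^{Ck}$.

If $t>d/100$, take $G=\sum_z\chi_z(x)h(z)$ over the grid points in $[-2,2]^{2d}$. Its error is at most $B\sqrt{2d}\,\Delta$, and its $\mathbb A$-norm is at most $d^{Cd}$. From now on assume $t\le d/100$.

**Approximation on fibers.** Write $W_1=(W^{(1)},W^{(2)})$. Let $U_j\subset\mathbb R^d$ be spanned by the top $t$ right singular vectors of $W^{(j)}$. On $U_j^\perp$, this matrix has operator norm at most $\|W_1\|_F/\sqrt t$. Decompose
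$$x^{(j)}=y^{(j)}+\rho_j(y)\,\xi^{(j)},\qquad y^{(j)}\in U_j,\qquad\rho_j(y)=\sqrt{1-\|y^{(j)}\|^2}.$$
Each $\xi^{(j)}$ is uniform on the unit sphere of $U_j^\perp$, and $y,\xi^{(1)},\xi^{(2)}$ are independent.

Put $h_y(\xi)=h(x)$, and let $p_y$ be its projection onto degree below $t$ in each $\xi^{(j)}$. With $y$ and one $\xi^{(j)}$ fixed, $h_y$ is a depth-$L$ network in the other. Its first layer has operator norm at most $\|W_1\|_F/\sqrt t$. Applying Lemma 3.1 once in each variable gives $\|h_y-p_y\|\le\eta/4$ for every $y$.

**Gluing the fibers.** Identify $U_1\times U_2$ with $\mathbb R^{2t}$. Let $\mathcal G$ be the set of grid points with $\|z^{(1)}\|,\|z^{(2)}\|\le1/2$. Extend each component of $p_z$ as a harmonic polynomial, homogeneous in each block. Define
$$G(x)=\sum_{z\in\mathcal G}\chi_z(y)P_z(x),\qquad P_z(x)=p_z\Big(\frac{x^{(1)}-y^{(1)}}{\rho_1(z)},\ \frac{x^{(2)}-y^{(2)}}{\rho_2(z)}\Big).$$
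There are at most $d^{Ct}$ terms, so (P1) and (P4) give $\|G\|_{\mathbb A}\le d^{Ct}$.

Suppose $\chi_z(y)\ne0$. Then $\|y-z\|\le d\Delta$. Hence $\|h_y-h_z\|_\infty\le CBd\Delta$ and $\rho_j(y)/\rho_j(z)=1+O(d\Delta)$. On the fiber over $y$, the function $P_z$ is therefore obtained from $p_z$ by multiplying each orthogonal component by $1+O(d^2\Delta)$. In $L^2$ of that fiber,
$$\|h_y-P_z\|\le\eta/4+Cd^2\Delta(1+B)\le\eta/3 .$$
Finally,
$$h-G=\sum_{z\in\mathcal G}\chi_z\,(h-P_z)+\Big(1-\sum_{z\in\mathcal G}\chi_z\Big)h .$$
The first term has norm at most $\eta/3$. The second vanishes unless some $\|y^{(j)}\|\ge1/3$. Since $\mathbb E\|y^{(j)}\|\le1/10$, concentration on the sphere bounds the probability of this event by $e^{-cd}$. Thus $\|h-G\|\le\eta/2$. ∎

### A.4 Proof of Lemma 3.3

This is a version, on random circles, of the univariate phenomenon studied by Nakhleh and Nowak (2026). For Lipschitz periodic $\gamma$, put
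$$D_\tau\gamma=2\gamma-\gamma(\cdot+\tau)-\gamma(\cdot-\tau),\qquad\mathcal T(\gamma)=\sup_{\tau>0}\tau^{-2}\int_0^{2\pi}|D_\tau\gamma| .$$
Then $\mathcal T$ is a seminorm that vanishes on constants. Pointwise, $D_\tau[\gamma]_+\le[D_\tau\gamma]_+$, which is a discrete form of Kato's inequality. Both $D_\tau[\gamma]_+$ and $D_\tau\gamma$ have integral zero. Therefore $\mathcal T([\gamma]_+)\le\mathcal T(\gamma)$.

Let $(\xi,\zeta)$ be a random orthonormal pair in $\mathbb R^d$, and let $x(\vartheta)=(\xi,\ \xi\sin\vartheta+\zeta\cos\vartheta)$. Along this curve, a first-layer preactivation with weights $w$ is a constant plus a sinusoid. It satisfies
$$\mathcal T^2\le16\big(\langle w^{(2)},\xi\rangle^2+\langle w^{(2)},\zeta\rangle^2\big),$$
and the right side has mean at most $32\|w\|^2/d$. Propagating through the layers as in A.2 gives $\mathbb E\,\mathcal T(h\circ x)\le6B/\sqrt d$.

Let $\bar h(\vartheta)=\mathbb E\,h(x(\vartheta))$, which is the conditional expectation of $h$ given the inner product. Let $u=1-[2-[\bar h+1]_+]_+$ be its clipping to $[-1,1]$. Neither operation increases the distance to $f$, and $\mathcal T(u)\le6B/\sqrt d$. Hence
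$$\int_0^{2\pi}u'^2=\lim_{\tau\to0}\tau^{-2}\int_0^{2\pi}u\,D_\tau u\le\frac{6B}{\sqrt d}.$$
Under the input distribution, $\vartheta\in[-\pi/2,\pi/2]$ has density proportional to $\cos^{d-2}\vartheta$. This density is at most $\sqrt d$, so $\mathcal E(u)\le6B$. ∎

### A.5 Exact interpolation with small total weight

Bubeck et al. (2020) fit most of $m$ labels approximately with total weight $\tilde O(\sqrt m)$. We need to fit all labels exactly. Step 2 below uses their Hermite test function, while duality and Step 1 make the fit exact.

**Lemma A.2.** *Let $m\le d^A$. With probability at least $0.9$ over the inputs, every $y\in\mathbb R^m$ is interpolated by a depth-2 network of total weight at most $\|y\|_2\log^Cd$.*

*Proof.* We use only the unit vectors $u_i=x_i^{(1)}$. For $i\ne j$, $\mathbb P(|\langle u_i,u_j\rangle|>a)\le2e^{-da^2/2}$. So with probability at least $0.9$, all these inner products are at most $\mu=C\sqrt{(\log d)/d}$ in absolute value. Assume this event.

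Let $\|y\|_*$ be the least total weight of an interpolant. Step 1 shows that it is finite, so it is a norm on $\mathbb R^m$. By duality, it suffices to prove $\|\alpha\|_2=\tilde O(1)$ whenever $|\langle\alpha,q\rangle|\le\|q\|_*$ for all $q$.

*Step 1: the largest coordinates.* Let $n=\lfloor d/\log^3d\rfloor$, and let $E\subseteq[m]$ with $1\le|E|\le n$. By Hoeffding's inequality and a union bound, there are signs $\epsilon_i$ with
$$\Big|\sum_{i\in E\setminus\{j\}}\epsilon_i\langle u_i,u_j\rangle\Big|\le\frac14\quad\text{for all }j\in[m].$$
Put $w=\sum_{i\in E}\epsilon_iu_i$. Then $\|w\|^2\le\frac54|E|$. Also $|\langle w,u_j\rangle|$ is at least $3/4$ for $j\in E$ and at most $1/4$ otherwise. An even ramp with four ReLUs gives $\|1_E\|_*\le C\sqrt{|E|}$.

Splitting $E$ by the sign of $\alpha_i$ gives $\sum_{i\in E}|\alpha_i|\le C\sqrt{|E|}$. So the $j$th largest $|\alpha_i|$ is at most $C/\sqrt j$ for $j\le n$. Write $\alpha=\alpha'+\beta$, where $\alpha'$ keeps the $\min\{m,n\}$ entries of largest magnitude. Then
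$$\|\alpha'\|_2=\tilde O(1),\qquad\|\alpha'\|_1\le C\sqrt d,\qquad\|\beta\|_\infty=\tilde O(d^{-1/2}).$$

*Step 2: the other coordinates.* Let $k=\lceil2A\rceil+1$, so that $m\mu^k\le1/2$. The matrices $(\langle u_i,u_j\rangle^k)$ and $(\langle u_i,u_j\rangle^{k+1})$ then have eigenvalues in $[\frac12,\frac32]$. Let $H$ be the normalized Hermite polynomial of degree $k$, and now let $w\sim N(0,I_d)$. Define
$$v=\sum_i\beta_iH(\langle w,u_i\rangle)u_i,\qquad\tau=\max_j|\langle v,u_j\rangle|,\qquad M=1+\max_j|\langle w,u_j\rangle| .$$
Since $\mathbb E[H(\langle w,u_i\rangle)H(\langle w,u_j\rangle)]=\langle u_i,u_j\rangle^k$,
$$\tfrac12\|\beta\|_2^2\le\mathbb E\|v\|^2\le\tfrac32\|\beta\|_2^2,\qquad\mathbb E\langle v,u_j\rangle^2\le\tfrac32\big(\|\beta\|_\infty^2+\mu^2\|\beta\|_2^2\big).$$
By Gaussian hypercontractivity, the $L^p$ norm of a degree-$k$ polynomial is at most $(p-1)^{k/2}$ times its $L^2$ norm. Taking $p=2+\log m$ gives $(\mathbb E\tau^2)^{1/2}=\tilde O\big((1+\|\beta\|_2)/\sqrt d\big)$. Every fixed moment of $M$ is $\tilde O(1)$.

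Test $\alpha$ against $q_j=H(\langle w,u_j\rangle)\langle v,u_j\rangle$. We have $\langle\beta,q\rangle=\|v\|^2$ and $\|q\|_\infty\le CM^k\tau$. Let $\tilde H$ be an antiderivative of $H$. Lagrange interpolation gives constants $c_l$ such that
$$H(a)\,b=\sum_{l=0}^{k+1}c_l\tilde H(a+lb)\quad\text{for all }a,b .$$
If $\tau>0$, use this with $a=\langle w,u_j\rangle$ and $b=\langle v,u_j\rangle/\tau$. All arguments of $\tilde H$ are at most $(k+2)M$ in magnitude, so (10) gives
$$\|q\|_*\le CM^{k+1}\big(\tau(1+\|w\|)+\|v\|\big).$$
This also holds if $\tau=0$, since then $q=0$. Now
$$\|v\|^2=\langle\alpha,q\rangle-\langle\alpha',q\rangle\le\|q\|_*+C\sqrt d\,\|q\|_\infty .$$
Taking expectations and using Hölder's inequality gives $\|\beta\|_2^2=\tilde O(1+\|\beta\|_2)$. Hence $\|\beta\|_2=\tilde O(1)$. ∎

### A.6 Proofs of the lemmas in Section 4

*Proof of Lemma 4.2.* By Markov's inequality, the labels satisfy $\|y\|_2^2\le10m$ with probability at least $0.9$. This event, the event of Lemma A.2 and the event of Definition 4.1 have a common sample. For that sample, Lemma 2.1 gives an interpolant with $R_L\le2(\sqrt m\log^Cd)^{2/L}$. Some network with loss at most $\varepsilon$ costs at most twice as much. Apply (1) to a nearly optimal parametrization of it. ∎

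*Proof of Lemma 4.3.* This is the argument of Parkinson et al. Let $m\le e^{d/20}$. With probability at least $0.8$, we have $\|y\|_1\le10m$ and $\langle x_i^{(1)},x_j^{(1)}\rangle\le1/2$ for all $i\ne j$. Then $\sum_i2y_i[\langle x_i^{(1)},x^{(1)}\rangle-\frac12]_+$ interpolates with total weight at most $30m$. So every member of $\mathcal F_2(S)$ has $R_2\le60m$. If $60m<M$, none has loss at most $\varepsilon$. ∎

*Proof of Lemma 4.4.* Let $m=|S|$ and $\mathcal H=\{h:R_L(h)\le2R_L(g)\}$. Append a constant coordinate to the input and to each hidden layer. Each $h\in\mathcal H$ becomes a bias-free network on inputs of norm $\sqrt3$, with norm product at most $P=(2R_L(g)+2)^{L/2}$. Thus $\|h\|_\infty\le\sqrt3P$, and the loss is bounded by $b=C\varepsilon X$. By Theorem 1 of Neyshabur et al. (2015), the worst-case Rademacher complexity of such networks satisfies $\mathfrak R_m\le C2^LP/\sqrt m$.

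For the squared loss, Theorem 1 of Srebro et al. (2010) states that, with probability at least $1-\delta/2$, all $h\in\mathcal H$ satisfy
$$\mathscr L(h)\le\mathscr L_S(h)+C\big(\sqrt{\mathscr L_S(h)\,\Gamma}+\Gamma\big),\qquad\Gamma=\mathfrak R_m^2\log^3m+\frac{b\log(2/\delta)}m .$$
At the stated sample size, this gives $\mathscr L(h)\le1.1\mathscr L_S(h)+0.1\varepsilon$. Bernstein's inequality gives $\mathscr L_S(g)\le1.2\varepsilon=\theta$ with probability at least $1-\delta/2$. On both events, the output lies in $\mathcal H$ and has empirical loss at most $2.4\varepsilon$. Its population loss is therefore at most $3\varepsilon$. ∎

### A.7 Proof of Lemma 7.1

Let $z,z'\in\mathbb R^r$ be the first $r$ coordinates of $\sqrt d\,x^{(1)}$ and $\sqrt d\,x^{(2)}$. Then
$$Z=\sum_{i\le r}\operatorname{sgn}(z_i)\operatorname{sgn}(z_i')\,\mu_i,\qquad\mu_i=\min\{|z_i|,|z_i'|\}.$$
We compare with the model in which $z,z'$ are independent standard Gaussian vectors, as in Diaconis and Freedman (1987). Let $\pi_n$ be the $\chi_n^2$ density. The density of $z$ relative to the standard Gaussian is $\pi_{d-r}(d-\|z\|^2)/\pi_d(d)$. Since $d-r\ge d/2$, the local limit theorem bounds this ratio above by an absolute constant. For fixed $K$, it also bounds the ratio below by a positive constant on $\{|\|z\|^2-r|\le2K\sqrt d\}$. The same holds for $z'$.

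**(a)** In the Gaussian model, $Z$ is a sum of $r$ i.i.d. centered variables with bounded density and finite variance. By the local limit theorem its density is at most $C/\sqrt r$. The upper bound on the ratio transfers this to the spheres.

**(b)** In the Gaussian model, split the indices into two equal halves and write $Z=Z_1-Z_2$, where $Z_2$ is minus the sum over the second half. Call half $j$ good if $|Z_j|\le K\sqrt r$ and the squared norms of its parts of $z$ and $z'$ are within $K\sqrt r$ of $r/2$. For an absolute $K\ge1$, each half is good with probability at least $1/2$, by Chebyshev's inequality. By sign symmetry, the triples formed by $Z_j$ and these two norms are i.i.d.

Cover $[-K\sqrt r,K\sqrt r]$ by at most $3K\sqrt r/J$ disjoint intervals of length $J$. By Cauchy–Schwarz, with probability at least $J/(12K\sqrt r)$ both halves are good and $Z_1,Z_2$ lie in the same interval. On this event $|Z|\le J$, and the lower bound on the ratio applies.

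**(c)** We adapt the discrepancy argument for the inner product modulo 2 (Hajnal et al., 1993). Let $\alpha(x^{(1)})$ and $\beta(x^{(2)})$ be complex functions bounded by 1. Condition on everything except the signs of the coordinates of $z$ and $z'$, which are independent and uniform.

The matrix $\frac12(e^{i\omega\mu ab})_{a,b=\pm1}$ has singular values $|\cos\omega\mu|$ and $|\sin\omega\mu|$. Operator norms multiply under tensor products. Hence
$$\big|\mathbb E[e^{i\omega Z}\alpha\beta]\big|\le\mathbb E\prod_{i\le r}\max\{|\cos\omega\mu_i|,|\sin\omega\mu_i|\}\le C\,\Theta(\omega)^r,$$
where $\Theta(\omega)=\mathbb E\max\{|\cos\omega\mu_1|,|\sin\omega\mu_1|\}$ in the Gaussian model. The function $\Theta$ is continuous and is less than 1 for $\omega\ne0$. By the Riemann–Lebesgue lemma it tends to $2\sqrt2/\pi<1$ as $|\omega|\to\infty$. So $\Theta\le e^{-\kappa}$ on $|\omega|\ge\omega_0$ for some $\kappa>0$.

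A unit with $\|w\|^2+b^2=1$ has preactivation in $[-2,2]$. On this interval the ReLU agrees with a periodic Lipschitz function, whose Fourier series converges absolutely. The unit is therefore a combination of products $\alpha\beta$ with absolute coefficient sum at most $C$. Finally, $h$ is a combination of such units and the constant 1, with absolute coefficient sum at most $1+R_2(h)$. This proves (c). ∎
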